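\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{Claim}{Claim}
\newcommand{\FCB}{\texttt{FCB}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Proof for Federated Combinatorial Bandits with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who buy from the same producers can learn the producers' qualities faster by pooling their observations. Solanki, Kanaparthy, Damle and Gujar quantify this gain for combinatorial bandits with a quality constraint: over $T$ rounds, each of $n$ homogeneous agents has regret $\mathcal{O}(\ln(nT)/n)$. Their proof combines a system of auxiliary counters with a separate, imported theorem on constraint violations. Is either one needed? We give a short proof, for the same algorithm, that uses only Hoeffding's inequality. A round can lose revenue or violate the constraint only if some confidence interval is \emph{wrong} or the interval of a chosen producer is \emph{wide}, and both kinds of round can be counted directly. The argument also bounds the average regret of heterogeneous agents, a case that those authors study by simulation.
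\end{abstract}

\section{Introduction}\label{sec:intro}

A manufacturer that buys components from outside producers wants a high revenue, and it must also keep the average quality of its purchases above a threshold. It can learn a producer's quality only by buying from it. This is a \emph{combinatorial multi-armed bandit} (CMAB) problem in which the objective and the feasible set both depend on the unknown parameters. When several manufacturers, called \emph{agents}, use the same producers, they can share the cost of learning.

Solanki et al.~\cite{solanki} study this federated problem, with and without privacy. Their main theorem \cite[Theorem 1]{solanki} concerns the non-private algorithm \FCB. It says that, for $\gamma$-separated qualities, each of $n$ agents with identical costs and capacities has regret $\mathcal{O}(\ln(nT)/n)$. The proof treats two sources of regret by different methods. Constraint violations are handled by a single-agent theorem of Deva et al.~\cite[Theorem 2]{deva}, which has two lemmas and a tolerance parameter of its own. Lost revenue is handled by the method of Chen et al.~\cite{chen}, with auxiliary counters, a time-varying sampling threshold and a smoothness function.

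\smallskip
\noindent\textbf{Our Approach and Contributions.}
We observe that one quantity controls both sources: the amount by which the algorithm overestimates the total quality of the units it buys. When the estimates are optimistic and this amount is small, the purchase is both feasible and optimal. So violations need no analysis of their own. Counters are not needed either, because every purchase already adds at least $n$ samples to the producer's record. In summary:
\begin{enumerate}
\item We prove the theorem of \cite{solanki} in three short steps, with explicit constants, for arbitrary capacities and for exact or approximate oracles (Theorem~\ref{thm:hom}, Section~\ref{sec:np}).
\item Separatedness is not defined in \cite{solanki}. We use the two-sided notion of Jain et al.~\cite{jain}, and we also settle the one-sided reading (Claim~\ref{claim}, Section~\ref{sec:np}).
\item We extend the proof to the average regret of heterogeneous agents (Theorem~\ref{thm:het}, Section~\ref{sec:np}).
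\end{enumerate}

\section{Related Work}\label{sec:related}

\noindent\textit{Multi-armed bandits.}
The principle that an optimistic algorithm errs only when a confidence interval fails or is still wide goes back at least to Auer et al.~\cite{auer}, as does the union bound over sample sizes that we use. Krishnamurthy~\cite{krish} gives a recent minimal account for single-arm selection without constraints. For CMAB, counter-based proofs are due to Gai et al.~\cite{gai} and Chen et al.~\cite{chen}, and our revenue inequality is the linear case of the one in \cite{chen}. Kveton et al.~\cite{kveton} count the rounds that contain under-sampled arms and obtain the optimal dependence on the gaps. Our count is the most elementary form of that idea. These CMAB results assume a known feasible set, so they do not give the theorem considered here.

\smallskip
\noindent\textit{Constrained MAB.}
Agrawal and Devanur~\cite{agrawal} use one family of confidence intervals for both the objective and the constraints, with constraints imposed on the average over all rounds. Jain et al.~\cite{jain} impose a constraint in every round under a separation assumption, with an objective that does not depend on the qualities. The single-agent version of our model and algorithm is that of Deva et al.~\cite{deva}.

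\smallskip
\noindent\textit{Federated MAB.}
Fourati et al.~\cite{fourati} study federated CMAB when only the reward of the whole chosen set is observed. The closest work to ours is \cite{solanki}, which contains the only earlier proof of the theorem that we know of. Our concentration step is the same as theirs. We claim no new probabilistic tool: the contribution is to show that the standard ones cover the whole problem in a single argument.

\section{Preliminaries}\label{sec:prm}

This section fixes the model, the hypothesis and the one outside result that we use.

\subsection{Federated Combinatorial Multi-armed Bandits}

There are $n$ agents, $m$ producers and $T\ge2$ rounds. Producer $i$ has a unit cost $c_i$ and an integer capacity $k_i\ge1$, for now the same for every agent. Let $k=\max_i k_i$ and $K=\sum_i k_i$. In each round, each agent chooses a \emph{procurement vector} $\bs=(l_1,\dots,l_m)$ with $l_i\in\{0,\dots,k_i\}$. We write $|\bs|=\sum_i l_i$, so that $|\bs|\le K$.

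\smallskip
\noindent\textit{Qualities.}
The units of producer $i$ have independent Bernoulli$(q_i)$ realisations $X_{i,1},X_{i,2},\dots$, listed in the order in which they are sold. The vector $\bq=(q_i)_{i\in[m]}$ is unknown. Given the threshold $\alpha$, we call $\bs$ \emph{feasible} if $\bq\cdot\bs\ge\alpha|\bs|$. For $\bs\neq\mathbf{0}$, this says that the \emph{average quality} $\bq\cdot\bs/|\bs|$ is at least $\alpha$. The revenue of $\bs$ under a quality vector $\bu$ is
\[
r_{\bu}(\bs)=\rho\,\bu\cdot\bs-\bc\cdot\bs,\qquad\text{where }\rho>0.
\]

\smallskip
\noindent\textit{Oracle.}
The algorithm uses a margin $\gamma>0$. Call $\bs$ \emph{admissible for $\bu$} if $\bu\cdot\bs\ge(\alpha+\gamma)|\bs|$. On input $\bu$, a deterministic Oracle returns an admissible $\bs$ such that $r_{\bu}(\bs)\ge\omega\,r_{\bu}(\bs')$ for all admissible $\bs'$. The exact Oracle has $\omega=1$. We allow any $\omega\in(0,1]$, as the proof in \cite{solanki} does.

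\smallskip
\noindent\textit{Regret.}
Let $\bs^*$ maximise $r_{\bq}$ among feasible vectors, and let $L=\max_{\bs}\,(r_{\bq}(\bs^*)-r_{\bq}(\bs))$. The regret of choosing $\bs$ is
\[
\mathcal{R}(\bs)=\begin{cases}
\omega\,r_{\bq}(\bs^*)-r_{\bq}(\bs)&\text{if $\bs$ is feasible,}\\
L&\text{otherwise.}
\end{cases}
\]
Since $r_{\bq}(\bs^*)\ge r_{\bq}(\mathbf{0})=0$, we always have $\mathcal{R}(\bs)\le L$. We write $\mathcal{R}_j$ for the total regret of agent $j$ over the $T$ rounds. Let $\Delta$ be the smallest positive regret of a feasible vector, or any positive number if there is none, and put
\[
\eps=\min\Big\{\gamma,\ \frac{\Delta}{\rho K}\Big\}.
\]
The constants $L$ and $\eps$ depend on neither $n$ nor $T$.

\subsection{Separatedness and Concentration}

The following definition is adapted from \cite[Definition 3.1]{jain}.

\begin{definition}[$\gamma$-separatedness]\label{def:sep}
The qualities are $\gamma$-separated if no nonzero procurement vector has average quality in $(\alpha-\gamma,\alpha+\gamma)$.
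\end{definition}

Our main proof uses only one consequence of this. Since $\bs^*$ is feasible,
\begin{equation}\label{eq:sep}
\bq\cdot\bs^*\ge(\alpha+\gamma)|\bs^*|.
\end{equation}

\smallskip
\noindent\textit{Hoeffding's inequality}~\cite{hoeffding}.
If $\bar X$ is the mean of a fixed number $N$ of independent Bernoulli$(q)$ variables, then $\Pr[|\bar X-q|>b]\le2e^{-2Nb^2}$ for every $b>0$.

\section{Non-private Federated Combinatorial Multi-armed Bandits}\label{sec:np}

We first treat agents with common costs and capacities, and then let these vary.

\smallskip
\noindent\textbf{Homogeneous Setting.}
Let $N_i^t$ be the number of units that all agents together have bought from producer $i$ before round $t$. For $t\ge2$, the pooled estimate, its radius and its upper confidence bound are\footnote{In the notation of \cite{solanki}, $N_i=nW_i$, where $W_i$ counts one agent's units. This is how $W_i$ is used in the proof there. The pseudocode there also multiplies the increments of $W_i$ by $n$, which would count that factor twice. We follow the proof.}
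\begin{equation}\label{eq:ucb}
\hat q_i^t=\frac1{N_i^t}\sum_{a=1}^{N_i^t}X_{i,a},\qquad
b_i^t=\sqrt{\frac{3\ln(nt)}{2N_i^t}},\qquad
u_i^t=\hat q_i^t+b_i^t.
\end{equation}
Algorithm~\ref{alg} restates \FCB. Its exploration phase lasts a whole number $\tau\ge1$ of rounds, where
\begin{equation}\label{eq:tau}
\tau\le1+\frac{3\ln(nT)}{2n\zeta^2}
\end{equation}
for a constant $\zeta>0$ (called $\epsilon_2$ in the original pseudocode).

\begin{algorithm}[ht]
\caption{\FCB\ \cite{solanki}, as run by each agent}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \If{$t\le\tau$}
    \State Buy $\bs^t=(1,\dots,1)$ \Comment{Explore}
  \Else
    \State Compute $\bu^t$ by Eq.~\eqref{eq:ucb} and buy $\bs^t=\mathrm{Oracle}(\bu^t)$ \Comment{Explore-exploit}
  \EndIf
  \State Exchange the observed realisations with all other agents
\EndFor
\end{algorithmic}
\end{algorithm}

The proof shows that only two kinds of round can have positive regret after exploration, and then counts each kind.

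\begin{theorem}[{\cite[Theorem 1]{solanki}}, with explicit constants]\label{thm:hom}
Suppose that $n$ homogeneous agents run \FCB\ and that the qualities are $\gamma$-separated. For every $\tau\ge1$ and every agent $j$,
\begin{equation}\label{eq:main}
\mathbb{E}[\mathcal{R}_j]\le L\left(\tau+\frac{6m\ln(nT)}{n\eps^2}+\frac{2mk}{n^3}\right).
\end{equation}
In particular, under Eq.~\eqref{eq:tau}, the expected regret is at most $L$ for the first round plus $\mathcal{O}\big(\frac{\ln(nT)}{n}\big)$ for all other rounds together, uniformly in $n$ and $T$.
\end{theorem}

\begin{proof}
The agents have the same data and the same Oracle, so they all buy the same vector $\bs^t=(l_i^t)_{i\in[m]}$. Call a round $t>\tau$
\begin{itemize}
\item \emph{wrong} if $|\hat q_i^t-q_i|>b_i^t$ for some producer $i$;
\item \emph{wide} if $2b_i^t\ge\eps$ for some producer $i$ with $l_i^t>0$.
\end{itemize}

\noindent\textbf{Step 1: All other rounds cost nothing.}
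Let $t>\tau$ be neither wrong nor wide, and drop the superscript $t$. Then $\bu\ge\bq$ coordinatewise, and $u_i-q_i\le2b_i<\eps$ whenever $l_i>0$. Since $\eps\le\gamma$ and $\bs$ is admissible for $\bu$,
\[
\bq\cdot\bs\ \ge\ \bu\cdot\bs-\gamma|\bs|\ \ge\ \alpha|\bs|,
\]
so $\bs$ is feasible. By Eq.~\eqref{eq:sep} and $\bu\ge\bq$, the vector $\bs^*$ is also admissible for $\bu$. Since $\rho(\bu-\bq)\cdot\bs<\rho K\eps\le\Delta$,
\[
r_{\bq}(\bs)+\Delta\ >\ r_{\bu}(\bs)\ \ge\ \omega\,r_{\bu}(\bs^*)\ \ge\ \omega\,r_{\bq}(\bs^*).
\]
Thus $\mathcal{R}(\bs)<\Delta$, and the definition of $\Delta$ gives $\mathcal{R}(\bs)\le0$.

\smallskip
\noindent\textbf{Step 2: Counting wide rounds.}
If $2b_i^t\ge\eps$, then $N_i^t\le H:=6\ln(nT)/\eps^2$. The count $N_i$ equals $n$ after the first round, and it grows by at least $n$ in each round with $l_i^t>0$. So each producer makes at most $H/n$ rounds wide, and there are at most $mH/n$ wide rounds.

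\smallskip
\noindent\textbf{Step 3: Counting wrong rounds.}
If round $t$ is wrong, then for some $i\in[m]$ and some $N\in\{n,2n,\dots,ktn\}$, the mean of $X_{i,1},\dots,X_{i,N}$ differs from $q_i$ by more than $\sqrt{3\ln(nt)/(2N)}$. For each of these $mkt$ fixed pairs $(i,N)$, Hoeffding's inequality bounds the probability by $2(nt)^{-3}$. So the expected number of wrong rounds is at most $\sum_{t\ge2}2mk\,n^{-3}t^{-2}\le2mk/n^3$.

\smallskip
Charging $L$ to each exploration round, each wide round and each wrong round gives Eq.~\eqref{eq:main}.
\end{proof}

\noindent\underline{Discussion}: The proof is now complete. The following comments relate our statement to the one in \cite{solanki}.

\smallskip
\noindent\textit{The first round.}
The first purchase is made without data, so its regret does not shrink with $n$, whereas $\ln(nT)/n\to0$ for fixed $T$. Any bound that is uniform in $n$ must therefore allow for this round. In \cite{solanki} it belongs to the term $L\tau$, where $\tau$ is not rounded to an integer. It is absorbed into $\mathcal{O}(\ln(nT)/n)$ for large $T$.

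\smallskip
\noindent\textit{The constants.}
The logarithmic term in the count of bad rounds in \cite{solanki} is $6m\ln(nT)/(n f^{-1}(\Delta_{\min})^2)$, where $\Delta_{\min}$ is the least gap and $f$ is a smoothness function for the revenue. With $f(x)=\rho Kx$, this is our count for $\eps=\Delta/(\rho K)$. That value of $\eps$ may be used even if it exceeds $\gamma$, provided $\tau>3\ln(nT)/(2n\gamma^2)$. Indeed, all radii are then below $\gamma$ after exploration. So a nonzero $\bs$ in Step~1 has average quality above $\alpha-\gamma$, and it is feasible by Definition~\ref{def:sep}.

\smallskip
\noindent\textit{The hypothesis.}
If the benchmark $\bs^*$ is taken to be the Oracle's own output on $\bq$, margin included, then Eq.~\eqref{eq:sep} is automatic. Theorem~\ref{thm:hom} then holds with no separation assumption. One could instead keep the best feasible vector as the benchmark and exclude only the interval $(\alpha-\gamma,\alpha)$, which is the form of separatedness that we recall from \cite{deva}. That reading is suited to an Oracle without the margin, as the next claim shows.

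\begin{Claim}\label{claim}
Assume only that no nonzero vector has average quality in $(\alpha-\gamma,\alpha)$. If the Oracle uses the threshold $\alpha$, then Eq.~\eqref{eq:main} holds. If it uses $\alpha+\gamma$, the expected regret can be linear in $T$.
\end{Claim}

\begin{proof}
Use the threshold $\alpha$ in Step~1. A nonzero $\bs$ has average quality above $\alpha-\eps\ge\alpha-\gamma$, so it is feasible. Also, $\bs^*$ is admissible because it is feasible and $\bu\ge\bq$. The rest of the proof is unchanged.

For the threshold $\alpha+\gamma$, take $m=k=\rho=\omega=1$, $c_1=0$, $q_1=\alpha=1/2$ and $\gamma=1/4$, so that $\eps=1/4$. Each round without a purchase has regret $1/2$. A purchase after exploration requires $u_1^t\ge q_1+\eps$, so its round is wrong or wide. Steps~2 and~3 use no separation assumption. Hence the expected regret is $T/2-\mathcal{O}(\tau+\ln(nT)/n)$.
\end{proof}

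\smallskip
\noindent\textbf{Heterogeneous Setting.}
Now let agent $j$ have its own costs $c_{ij}$ and integer capacities $k_{ij}\ge1$, and hence its own Oracle, benchmark and constants $L_j$ and $\eps_j$. All agents still run Algorithm~\ref{alg} with the pooled bounds of Eq.~\eqref{eq:ucb}. Solanki et al.\ examine this setting empirically, because the agents' histories differ. However, Step~1 concerns one agent at a time, and Steps~2 and~3 involve only the pooled samples.

\begin{theorem}\label{thm:het}
Suppose that Eq.~\eqref{eq:sep} holds for every agent's benchmark. With $L=\max_jL_j$, $\eps=\min_j\eps_j$ and $k=\max_{i,j}k_{ij}$,
\[
\frac1n\sum_{j=1}^n\mathbb{E}[\mathcal{R}_j]\le L\left(\tau+\frac{6m\ln(nT)}{n\eps^2}+\frac{2mk}{n^2}\right).
\]
\end{theorem}

\begin{proof}
For $t>\tau$, call the pair $(j,t)$ wide if agent $j$ buys in round $t$ from a producer $i$ with $2b_i^t\ge\eps$. By Step~1, agent $j$ has positive regret in such a round only if $t$ is wrong or $(j,t)$ is wide.

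Fix a producer $i$ that makes some pair wide, and let $t_0$ be the last round in which it does so. Then $N_i^{t_0}\le H$. Each earlier pair that $i$ makes wide has added at least one unit to the $n$ units of the first round, so there are at most $H-n$ such pairs. Round $t_0$ contributes at most $n$ more. Hence there are at most $mH$ wide pairs in total.

In Step~3, $N$ now ranges over $\{1,\dots,ktn\}$, so the expected number of wrong rounds is at most $2mk/n^2$. The expected total regret is therefore at most $L(n\tau+mH+n\cdot2mk/n^2)$. Dividing by $n$ gives the result.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The $\mathcal{O}(\ln(nT)/n)$ regret bound for \FCB\ follows from one deterministic observation about the Oracle, one count of purchases and one union bound. The observation covers the quality constraint and the revenue together. The factor $1/n$ comes from the count, since every purchase brings at least $n$ samples. The same steps bound the average regret of heterogeneous agents.

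We have not analysed the private algorithm \texttt{P-FCB} of \cite{solanki}. Step~1 applies to any confidence intervals, however they are built. A natural next problem is to construct valid intervals from noisy and selectively accepted messages, and to count the rounds in which they are wide.

\end{document}
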